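# The Exact Number of Columns and Rows for Relative-Error Low-Rank Matrix Approximation at High Accuracy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $A_k$ be the best rank $k$ approximation to a real matrix $A$. We ask how many columns of $A$ must be placed in a matrix $C$ to guarantee

$$\|A-CC^+A\|_F^2\le(1+\varepsilon)\|A-A_k\|_F^2 .$$

Drineas, Mahoney and Muthukrishnan found $O(k^2/\varepsilon^2)$ such columns in polynomial time. The best bound known, due to Guruswami and Sinop, is $\lceil k/\varepsilon\rceil+k-1$, and $k/\varepsilon$ columns are necessary.

We determine the second-order term up to logarithmic factors and rounding. Our algorithm selects

$$\left\lceil k/\varepsilon+O\big(\varepsilon k^2\ln^2(3k/\varepsilon)\big)\right\rceil$$

columns, and for $k\ge2$ we prove that $k/\varepsilon+\Omega(\min\{k,\varepsilon k^2\})$ are needed. Thus, if $k\geq 2$, $k/\varepsilon$ is an integer, and $\varepsilon$ is below a constant multiple of $1/(k\ln k)^2$, then **exactly $k/\varepsilon+1$ columns are necessary and sufficient**. In the same range, exactly $k/\varepsilon+1$ columns and as many rows are necessary and sufficient for a $CUR$ approximation with factor $1+2\varepsilon$.

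The algorithm draws columns in pairs according to their leverage scores and keeps one from each pair by tossing a biased coin. Once the SVD is known, each step takes $O(k^2)$ time.

## 1 Introduction

### 1.1 Overview

The truncated Singular Value Decomposition (SVD) gives the most accurate rank $k$ description of a data matrix, but its basis vectors mix all of the data. A description in terms of a few actual columns and rows keeps their meaning and their sparsity. The price is that more than $k$ of them are needed to approach the accuracy of the SVD.

Drineas, Mahoney and Muthukrishnan [6] showed that $O(k^2\ln(1/\delta)/\varepsilon^2)$ sampled columns give relative error $\varepsilon$ with probability $1-\delta$. They also showed that $O(k^4\ln^3(1/\delta)/\varepsilon^6)$ rows then give a column-row approximation of the same quality. Later work reduced both counts to the optimal order $k/\varepsilon$; see [8] for a recent survey. In this paper we study the optimal number itself.

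We state errors in the squared Frobenius norm. The unsquared factor $1+\varepsilon$ of [6] corresponds to the parameter $2\varepsilon+\varepsilon^2$ here. We write $SVD(A)$ for the time to compute the SVD of $A$. Throughout, $K$ is a sufficiently large absolute constant and

$$\kappa(k,\varepsilon)=\left\lceil \frac k\varepsilon+K\varepsilon k^2\ln^2\frac{3k}{\varepsilon}\right\rceil .$$

### 1.2 Problems and Main Results

**Column-based approximation.** Here we seek an approximation $CX$, where $C$ consists of columns of $A$.

**Theorem 1** *Let $A\in\mathbb R^{m\times n}$, $1\le k<\operatorname{rank}(A)$, $\varepsilon\in(0,1]$, and $c=\kappa(k,\varepsilon)$. A randomized algorithm with expected running time $O(SVD(A)+ck^2)$ returns a matrix $C$ of at most $c$ columns of $A$, and a matrix $X$ of rank at most $k$ in factored form, such that*

$$\mathbb E\,\|A-CX\|_F^2\le(1+\varepsilon)\|A-A_k\|_F^2 .$$

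*With $m\cdot\mathrm{poly}(k/\varepsilon)$ additional expected time, the bound holds with certainty.*

The closest earlier result is that of Guruswami and Sinop [9]. They used volume sampling to obtain the factor $1+k/(c-k+1)$, that is, $c=\lceil k/\varepsilon\rceil+k-1$, with no restriction on the rank of $X$. With the rank restriction, Boutsidis, Drineas and Magdon-Ismail [2] obtained $(2+o(1))k/\varepsilon$ columns. The leading term $k/\varepsilon$ cannot be lowered [2, 9], so any improvement of [9] must come from the additive $k-1$. Theorem 1 reduces this term once $\varepsilon\ll1/(k\ln^2k)$, and replaces it by at most one column once $\varepsilon\ll1/(k\ln k)^2$.

**Column-row approximation.** Here we seek an approximation $CUR$, where in addition $R$ consists of rows of $A$.

**Theorem 2** *Let $1\le k<\operatorname{rank}(A)$ and $\varepsilon_1,\varepsilon_2\in(0,1]$. A randomized algorithm with polynomial expected running time returns at most $\kappa(k,\varepsilon_1)$ columns $C$, at most $\kappa(k,\varepsilon_2)$ rows $R$, and a matrix $U$ of rank at most $k$ such that*

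$$\|A-CUR\|_F^2\le(1+\varepsilon_1+\varepsilon_2)\|A-A_k\|_F^2 .$$

Boutsidis and Woodruff [3] obtained $O(k/\varepsilon)$ columns and rows with a rank $k$ core, which is optimal up to constant factors.

**Optimality.** The next theorem adds a second-order term to the lower bounds of [5, 2, 9].

**Theorem 3** *Let $k\ge2$, $c,r\ge1$, $\zeta>0$, and*

$$\gamma(c)=\frac kc\left(1+\frac1{64}\min\left\{\frac kc,\frac{k^3}{c^2}\right\}\right).$$

*There is a matrix $A$ of rank greater than $k$ such that, for every choice of at most $c$ columns $C$ and at most $r$ rows $R$, and all $X,U$ of any rank,*

$$\frac{\|A-CX\|_F^2}{\|A-A_k\|_F^2}\ge1+\gamma(c)-\zeta,\qquad \frac{\|A-CUR\|_F^2}{\|A-A_k\|_F^2}\ge1+\gamma(c)+\gamma(r)-\zeta .$$

Let $c^*(k,\varepsilon)$ be the least number of columns that achieves the factor $1+\varepsilon$ for every matrix.

**Corollary 1** *For $k\ge2$ and $\varepsilon\in(0,1]$,*

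$$\frac k\varepsilon+\frac{\min\{k,\varepsilon k^2\}}{256}\ \le\ c^*(k,\varepsilon)\ \le\ \left\lceil\frac k\varepsilon+\min\left\{k-1,\ K\varepsilon k^2\ln^2\frac{3k}\varepsilon\right\}\right\rceil .$$

*If $k/\varepsilon$ is an integer and $K\varepsilon k^2\ln^2(3k/\varepsilon)\le1$, then $c^*(k,\varepsilon)=k/\varepsilon+1$. In that case $k/\varepsilon+1$ is also the least $c$ for which $c$ columns and $c$ rows always give a $CUR$ approximation with factor $1+2\varepsilon$.*

The term $k-1$ in the upper bound is from [9]. Corollary 1 shows that it has the right order for $\varepsilon\ge1/k$, and the wrong order for much smaller $\varepsilon$. In the intermediate range, our two bounds on the additive term differ by a squared logarithm.

### 1.3 Technical Overview of the Analysis

**Sampling Method.** As in [6], we sample according to the top $k$ right singular vectors and solve a rescaled least-squares problem. The resulting error has the form $(I+\Delta)^{-1}Z$, where $Z$ is a sum of sampled residuals and $\Delta$ is the fluctuation of a sampled $k\times k$ Gram matrix. The sum $Z$ accounts for the leading term $k/c$. Under independent sampling $\Delta^2$ has order $k/c$, which affects the column count at order $k$.

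We reduce $\Delta^2$ to about $k^3/c^2$ by favoring, at each step, columns that correct the current imbalance. The coin we use is a variant of the self-balancing walk of Alweiss, Liu and Sawhney [1], applied to pairs as in the kernel halving procedure of Dwivedi and Mackey [7]. Balancing some statistics while protecting the variance of all others is the theme of [10]. Dependent sampling for least squares appears in [4, 12], with bounds that leave constant factors unspecified. For uncorrelated noise, rounding losses of order $c^{-2}$ are classical in the design of experiments [11, Chapter 12]. Our residual, however, is an arbitrary fixed matrix.

**Outline of Proofs.** Concentration bounds are not enough here, because a relative loss of even $1/c$ costs a whole column. We use instead the fact that our sampling probabilities are affine in the past, apart from a very rare clipping. The first three moments of an exactly affine rule can be computed in closed form. They show that balancing never increases $\mathbb E|Z|^2$. They also show that whenever the cubic term $\mathbb E\,Z^T\Delta Z$ has the harmful sign, $\mathbb E|Z|^2$ has decreased by nearly enough to pay for it.

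For the lower bound, we construct a frame in which a perfectly balanced sample would need fractional multiplicities on about $k^2/2$ directions.

## 2 Preliminaries

We write $A_k=U_k\Sigma V_k^T$ and $E=A-A_k$. Then $EV_k=0$, $U_k^TE=0$, and $\|E\|_2\|\Sigma^{-1}\|_2\le1$. The Euclidean norm of a vector is $|\cdot|$, the Frobenius inner product is $\langle\cdot,\cdot\rangle$, the pseudoinverse of $M$ is $M^+$, and $e_j$ is a standard basis vector. For a probability vector $p$ and a function $g$ on its index set, possibly vector or matrix valued, let $p(g)=\sum_jp_jg(j)$. Appendix A states the one concentration inequality that we use.

## 3 The Column-Based Approximation

### 3.1 The Algorithm for Balanced Column Selection

The input is a matrix $V\in\mathbb R^{n\times k}$ with orthonormal columns and an integer $c$. Let $K_0$ be a sufficiently large absolute constant, and put

$$\Lambda=K_0\ln(2c),\qquad \eta=k^{3/2}\Lambda/c .$$

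We require $\eta\le1/2$. Let $v_j^T$ be the $j$-th row of $V$. Indices with $v_j=0$ are ignored.

1. Define $p_j=|v_j|^2/k$, $u_j=v_j/|v_j|$, and $\phi_j=u_ju_j^T-I/k$.

2. Set $H_0=0$. For $t=1,\dots,c$, let $x_t(j)=\langle H_{t-1},\phi_j\rangle/\Lambda$, and let $\bar x_t(j)$ be the point of $[-\frac12,\frac12]$ nearest to $x_t(j)$. Draw $i,i'$ independently from $p$. Set
$$j_t=i\ \text{ with probability }\ \tfrac12\big(1-\bar x_t(i)+\bar x_t(i')\big),\qquad j_t=i'\ \text{ otherwise},$$
and put $H_t=H_{t-1}+\phi_{j_t}$.

3. If $\|H_c\|_2>\sqrt k\,\Lambda$, discard the sample and repeat step 2.

4. Let $G=\sum_tu_{j_t}u_{j_t}^T$ and return
$$T=\sum_{t=1}^c|v_{j_t}|^{-1}e_{j_t}u_{j_t}^TG^{-1}\in\mathbb R^{n\times k}.$$

With $\Delta=kH_c/c$ we have $G=(c/k)(I+\Delta)$. Step 3 ensures $\|\Delta\|_2\le\eta$, so $G$ is invertible. The matrix $T$ has at most $c$ nonzero rows, and $V^TT=I$.

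**Theorem 4** *The algorithm runs in expected time $O(nk+ck^2)$. For every matrix $E$ with $EV=0$,*

$$\mathbb E\|ET\|_F^2\le\frac kc(1+10\eta^2)\|E\|_F^2,\qquad \|\mathbb E[ET]\|_F^2\le\frac kc\cdot4\eta^2\|E\|_F^2 .$$

### 3.2 Proof of Theorem 4

Both inequalities add over the rows of $E$, so we fix a vector $y$ with $V^Ty=0$. Put

$$z_j=y_ju_j/\sqrt{p_j},\qquad Z_t=\sum_{s\le t}z_{j_s}.$$

Then $p(z)=0$, $p(|z|^2)\le|y|^2$, and

$$T^Ty=\frac{\sqrt k}{c}(I+\Delta)^{-1}Z_c. \tag{1}$$

The case $z=0$ is trivial, so we rescale to have $p(|z|^2)=1$. Probabilities in this subsection refer to a single run of step 2, before the test in step 3. Constants in $O(\cdot)$ do not depend on $K_0$.

The $\phi_j$ lie in the space $\mathbb S$ of symmetric traceless $k\times k$ matrices. They satisfy $p(\phi)=0$ and $\|\phi_j\|_F\le1$. Their covariance is the operator $\Gamma Y=p(\langle\phi,Y\rangle\phi)$ on $\mathbb S$, and $0\preceq\Gamma\preceq I$. Since $p(x_t)=0$,

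$$\Pr[j_t=j\mid j_1,\dots,j_{t-1}]=p_j\big(1-\bar x_t(j)+p(\bar x_t)\big)=p_j\big(1-x_t(j)+d_t(j)\big), \tag{2}$$

where $d_t=(x_t-\bar x_t)-p(x_t-\bar x_t)$ is the effect of clipping. The probability in (2) is at most $2p_j$, and $|x_t-\bar x_t|\le c$.

The first lemma says that clipping and restarts are rare, even when one of the sampled indices is prescribed.

**Lemma 1** *Let $\mathcal B$ be the event $|x_t(j)|>1/2$ for some fixed $t$ and $j$, or the event $\|H_c\|_2>\sqrt k\Lambda$. Then $\Pr[\mathcal B]\le c^{-20}$, and $\Pr[\mathcal B\text{ and }j_s=i]\le2p_ic^{-20}$ for all $s,i$.*

*Proof.* By (2), the second probability is at most $2p_i$ times the probability of $\mathcal B$ in a modified run whose $s$-th step is forced to choose $i$. It therefore suffices to prove the bound $c^{-20}$ for runs with at most one forced step.

Let $Q=I-\Gamma/\Lambda$, and let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ steps. The mean of $\phi$ under (2) is $-\Gamma H_{t-1}/\Lambda+p(d_t\phi)$, and it has Frobenius norm at most 1. Put $\xi_t=\phi_{j_t}-\mathbb E_{t-1}\phi_{j_t}$ at ordinary steps, and $\xi_t=0$ at the forced step. Then

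$$H_t=QH_{t-1}+\xi_t+p(d_t\phi),$$

except for one extra term of norm at most 2 at the forced step. Hence $N_t=\sum_{s\le t}Q^{t-s}\xi_s$ satisfies

$$\|H_t-N_t\|_F\le2+\sum_{s\le t}p(|d_s|). \tag{3}$$

For fixed $t$, the summands of $N_t$ are martingale differences of Frobenius norm at most 2. For $Y\in\mathbb S$,

$$\sum_{s\le t}\mathbb E_{s-1}\langle Y,Q^{t-s}\xi_s\rangle^2\le2\sum_{l\ge0}\langle Y,Q^{2l}\Gamma Y\rangle\le2\Lambda\|Y\|_F^2 .$$

By projection onto $\mathbb S$, the final bound holds for every $k\times k$ matrix $Y$. Summing it over $Y=e_aw^T$, $a=1,\dots,k$, for a unit vector $w$ gives $\|\sum_s\mathbb E_{s-1}(Q^{t-s}\xi_s)^2\|_2\le2k\Lambda$. Theorem 5, in dimensions 1 and $k$, now yields

$$\Pr\big[|\langle N_t,\phi_j\rangle|>\Lambda/4\big]\le2e^{-\Lambda/70},\qquad \Pr\big[\|N_c\|_2>\sqrt k\Lambda/2\big]\le2ke^{-\Lambda/70}. \tag{4}$$

Let $\mu_t$ be the $p$-mass of the indices $j$ with $|\langle N_t,\phi_j\rangle|>\Lambda/4$. By (4) and Markov's inequality, $\mu_t\le1/(2c^2)$ for all $t<c$, except with probability $4c^3e^{-\Lambda/70}$.

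When these bounds hold, $p(|d_t|)\le1/c$ for every $t$, by induction. Indeed, the earlier cases and (3) give $\|H_{t-1}-N_{t-1}\|_F\le3\le\Lambda/4$. So clipping at step $t$ affects only indices counted by $\mu_{t-1}$, and $p(|d_t|)\le2c\mu_{t-1}\le1/c$.

The right side of (3) is then at most 3 throughout, and $\mathcal B$ implies the corresponding event in (4). Thus $\Pr[\mathcal B]\le(4c^3+2k)e^{-\Lambda/70}\le c^{-20}$ for large $K_0$. ∎

Let $\Xi=1+\sum_{s\le c}|z_{j_s}|^2$, so that $|Z_t|^2\le c\,\Xi$. Lemma 1 and the definition of $d_t$ give

$$\mathbb E[\Xi\,1_{\mathcal B}]\le3c^{-19},\qquad \mathbb E\big[\Xi\,|d_t(j)|\big]\le6c^{-18}\quad\text{for all }t,j. \tag{5}$$

We next remove the clipping. Let $\tilde{\mathbb E}$ denote summation over sequences $(j_1,\dots,j_c)$ with weights $\prod_tp_{j_t}(1-x_t(j_t))$. These weights may be negative, but each factor sums to one over $j_t$. We use only this property and linearity.

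**Lemma 2** *For $a\le2$ and $a+b\le3$, the tensors $\mathbb E[Z_c^{\otimes a}\otimes H_c^{\otimes b}]$ and $\tilde{\mathbb E}[Z_c^{\otimes a}\otimes H_c^{\otimes b}]$ differ by $O(c^{-9})$ in Euclidean norm.*

*Proof.* Let $M_t^{a,b}=\mathbb E[Z_t^{\otimes a}\otimes H_t^{\otimes b}]$, and let $M_t$ collect all these blocks, including $M_t^{0,0}=1$. Call $2a+b\in\{0,\dots,5\}$ the level of a block.

Expand $Z_t=Z_{t-1}+z_{j_t}$ and $H_t=H_{t-1}+\phi_{j_t}$. Consider a term whose new factors form $g=z^{\otimes a'}\otimes\phi^{\otimes b'}$, with $a'+b'\ge1$. By (2), their conditional expectation is

$$p(g)-\Lambda^{-1}p\big(g\,\langle\phi,H_{t-1}\rangle\big)+p(g\,d_t).$$

Since $p(\|g\|)\le1$, the first two parts contribute linear maps of norm at most 1, applied to $M_{t-1}^{a-a',b-b'}$ and $M_{t-1}^{a-a',b-b'+1}$ respectively. Both blocks belong to our collection. Both have lower level than $(a,b)$, except for the second when $(a',b')=(0,1)$.

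The exceptional terms, together with the term having no new factor, add up to

$$\big(I-(\Gamma_1+\dots+\Gamma_b)/\Lambda\big)M_{t-1}^{a,b},$$

where $\Gamma_l$ acts on the $l$-th copy of $\mathbb S$. This map is a contraction. By (5), the third part contributes at most

$$c^3\sum_jp_j(1+|z_j|^2)\,\mathbb E\big[\Xi\,|d_t(j)|\big]=O(c^{-15}).$$

Thus $M_t=(\mathcal D+\mathcal N)M_{t-1}+O(c^{-15})$, where $\mathcal D$ is a block diagonal contraction, and $\mathcal N$ has norm $O(1)$ and strictly raises the level. Any product of these maps with six factors $\mathcal N$ vanishes. So $\|(\mathcal D+\mathcal N)^t\|=O(c^5)$ for $t\le c$. The moments under $\tilde{\mathbb E}$ satisfy the same recursion with no error term. The accumulated difference is $c\cdot O(c^5)\cdot O(c^{-15})$. ∎

The next lemma is the central step.

**Lemma 3** *We have $\tilde{\mathbb E}Z_c=0$, and there is a number $\omega\ge0$ such that*

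$$\tilde{\mathbb E}|Z_c|^2=c-\omega,\qquad \tilde{\mathbb E}[Z_c^TH_cZ_c]\ge-4\sqrt{c\,\omega}.$$

*Proof.* On $L^2(p)$ define $(\mathcal Lw)(i)=\Lambda^{-1}\sum_jp_j\langle\phi_i,\phi_j\rangle w(j)$. This operator is self-adjoint, annihilates constants, and has spectrum in $[0,1/\Lambda]\subset[0,1/3]$. It acts entrywise on vector and matrix valued functions. We write $\langle\cdot,\cdot\rangle_p$ and $\|\cdot\|_p$ for the inner product and norm of $L^2(p)$, and put $S_t(w)=\sum_{s\le t}w(j_s)$. Under $\tilde{\mathbb E}$, the conditional mean of $w(j_{t+1})$ is

$$p(w)-S_t(\mathcal Lw). \tag{6}$$

*First and second moments.* Let $f,g,h$ be mean-zero eigenfunctions of $\mathcal L$ with eigenvalues $\alpha,\beta,\theta$. By (6) and induction, $\tilde{\mathbb E}S_t(f)=0$. Hence $\tilde{\mathbb E}Z_c=0$, and $\tilde{\mathbb E}\,w(j_t)=p(w)$ for every function $w$. Next,

$$\tilde{\mathbb E}[S_{t+1}(f)S_{t+1}(g)]=(1-\alpha-\beta)\,\tilde{\mathbb E}[S_t(f)S_t(g)]+p(fg).$$

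Since $p(fg)=0$ unless $\alpha=\beta$, it follows that

$$\tilde{\mathbb E}[S_t(f)S_t(g)]=p(fg)\sum_{l=0}^{t-1}(1-2\alpha)^l. \tag{7}$$

By linearity, (7) holds for every mean-zero $g$. Define

$$\psi_t(\alpha)=\tfrac12\big(1-(1-2\alpha)^t\big)\in[0,\tfrac12],\qquad \omega_t=2\langle z,\psi_t(\mathcal L)z\rangle_p,\qquad \omega=\sum_{t=0}^{c-1}\omega_t .$$

Then (7) gives $\tilde{\mathbb E}|Z_c|^2=c-\omega$.

*Third moments.* Equations (6) and (7) give $\tilde{\mathbb E}[S_t(f)\,w(j_{t+1})]=-\psi_t(\alpha)p(fw)$ for every $w$. Therefore $\chi_t=\tilde{\mathbb E}[S_t(f)S_t(g)S_t(h)]$ satisfies

$$\chi_{t+1}=(1-\alpha-\beta-\theta)\chi_t+\big(1-\psi_t(\alpha)-\psi_t(\beta)-\psi_t(\theta)\big)p(fgh).$$

So $\chi_c=W(\alpha,\beta,\theta)\,p(fgh)$, where

$$W(\alpha,\beta,\theta)=\sum_{t=0}^{c-1}(1-\alpha-\beta-\theta)^{c-1-t}\big(1-\psi_t(\alpha)-\psi_t(\beta)-\psi_t(\theta)\big).$$

Decompose $z=\sum_\alpha z^\alpha$ and $\phi=\sum_\theta\phi^\theta$ along the eigenspaces of $\mathcal L$. For a function $F$ of three variables, let

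$$\tau(F)=\sum_{\alpha,\beta,\theta}F(\alpha,\beta,\theta)\;p\big((z^\alpha)^T\phi^\theta z^\beta\big).$$

We have shown that $\tilde{\mathbb E}[Z_c^TH_cZ_c]=\tau(W)$.

Since $(\mathcal L\phi)_j=\Gamma\phi_j/\Lambda$, we have $(w(\mathcal L)\phi)_j=w(\Gamma/\Lambda)\phi_j$ for every function $w:[0,1/\Lambda]\to\mathbb C$. This matrix has Frobenius norm at most $\sup|w|$. By Cauchy–Schwarz, product functions therefore obey

$$\big|\tau\big(w_1(\alpha)w_2(\beta)w_3(\theta)\big)\big|\le\|w_1(\mathcal L)z\|_p\,\|w_2(\mathcal L)z\|_p\,\sup|w_3|. \tag{8}$$

*The main part is nonnegative.* Let $W_0(\theta)=W(0,0,\theta)\ge0$. The vector $z_j$ is parallel to $u_j$, and $u_j^TYu_j=\langle\phi_j,Y\rangle$ for $Y\in\mathbb S$. Consequently

$$\tau(W_0)=\sum_jp_j|z_j|^2\big\langle\phi_j,W_0(\Gamma/\Lambda)\phi_j\big\rangle\ge0. \tag{9}$$

*The remainder is controlled by $\omega$.* Fix $t$ and put $\nu=c-1-t$. The $t$-th term of $W-W_0$ is

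$$\big[(1-\alpha-\beta-\theta)^\nu-(1-\theta)^\nu\big]\big(1-\psi_t(\theta)\big)-(1-\alpha-\beta-\theta)^\nu\big(\psi_t(\alpha)+\psi_t(\beta)\big). \tag{10}$$

To apply (8), we write this as an average of product functions. The Fejér density $(1-\cos x)/(\pi x^2)$ has characteristic function $\max\{1-|s|,0\}$. If $\xi$ is a sum of $\nu$ independent variables with this density, then $\mathbb E_\xi e^{\mathrm i\xi s}=(1-s)^\nu$ for $s\in[0,1]$. The square bracket in (10) thus equals

$$\mathbb E_\xi\big[(e^{\mathrm i\xi\alpha}-1)e^{\mathrm i\xi\beta}e^{\mathrm i\xi\theta}+(e^{\mathrm i\xi\beta}-1)e^{\mathrm i\xi\theta}\big].$$

Moreover,

$$\mathbb E_\xi\|(e^{\mathrm i\xi\mathcal L}-I)z\|_p^2=2\big\langle z,(I-(I-\mathcal L)^\nu)z\big\rangle_p\le2\omega_\nu .$$

By (8), the first part of (10) contributes at most $2\sqrt{2\omega_\nu}$ in absolute value. By the same representation, the second part contributes at most $2\|\psi_t(\mathcal L)z\|_p\le\sqrt{\omega_t}$. Summing over $t$,

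$$|\tau(W-W_0)|\le(2\sqrt2+1)\sum_{t=0}^{c-1}\sqrt{\omega_t}\le4\sqrt{c\,\omega}.$$

Together with (9), this proves the lemma. ∎

We now finish the proof of Theorem 4. The quantities $|Z_c|^2$ and $Z_c^TH_cZ_c$ are linear functionals, of norm at most $k\le c$, of the tensors in Lemma 2. Lemmas 2 and 3 therefore give $\mathbb E|Z_c|^2\le c+O(c^{-8})$ and

$$\mathbb E\big[|Z_c|^2-2Z_c^T\Delta Z_c\big]\le c-\omega+8k\sqrt{\omega/c}+O(c^{-8})\le c+\frac{16k^2}{c}+O(c^{-8}). \tag{11}$$

Let $\mathcal G$ be the event that step 3 accepts. For $x\ge-1/2$ we have $(1+x)^{-2}\le1-2x+8x^2$. So on $\mathcal G$,

$$|(I+\Delta)^{-1}Z_c|^2\le(1+8\eta^2)|Z_c|^2-2Z_c^T\Delta Z_c .$$

Outside $\mathcal G$ the right side is at least $-2kc\,\Xi$, because $\|\Delta\|_2\le k$ always. By (5) and (11),

$$\mathbb E\big[|(I+\Delta)^{-1}Z_c|^2\,1_{\mathcal G}\big]\le c+8\eta^2c+\frac{16k^2}c+O(c^{-8}).$$

Now $\eta^2c=k^3\Lambda^2/c$ and $\Pr[\mathcal G]\ge1-c^{-20}$. For large $K_0$ we obtain

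$$\mathbb E\big[|(I+\Delta)^{-1}Z_c|^2\mid\mathcal G\big]\le c(1+10\eta^2). \tag{12}$$

With (1), this is the first inequality of the theorem.

For the second, write $(I+\Delta)^{-1}Z_c=Z_c-\Delta(I+\Delta)^{-1}Z_c$. Lemmas 2 and 3 and (5) give $|\mathbb E[Z_c\mid\mathcal G]|=O(c^{-8})$. By (12) and $\eta\le1/2$, the conditional mean of the other term has norm at most $\eta\sqrt{3.5c}$. The total is at most $2\eta\sqrt c$, and (1) gives the claim.

Finally, $O(nk)$ preprocessing allows us to sample from $p$ in constant time. Each iteration evaluates $x_t$ at only two indices and takes $O(k^2)$ time. The expected number of runs is less than 2. ∎

### 3.3 Proof of Theorem 1

Let $c=\kappa(k,\varepsilon)$ and $\ell=\ln(3k/\varepsilon)>1$. Then $\ln(2c)\le(4+\ln K)\ell$, so $30\Lambda^2\le K\ell^2$ when $K$ is large enough in terms of $K_0$. Hence $c\ge k/\varepsilon+30\varepsilon k^2\Lambda^2$, and the arithmetic-geometric mean inequality gives $\eta\le1/2$. Since $c\ge k/\varepsilon$, we also have $(k/\varepsilon)\eta^2\le\varepsilon k^2\Lambda^2$. Therefore

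$$\frac kc(1+30\eta^2)\le\varepsilon. \tag{13}$$

Run the algorithm on $V_k$, and let $C$ consist of the sampled columns of $A$. The matrix $ATV_k^T$ has the form $CX$ with $\operatorname{rank}(X)\le k$. As in [2, 6], the identities $V_k^TT=I$ and $EV_k=0$ give

$$\|A-ATV_k^T\|_F^2=\|E-ETV_k^T\|_F^2=\|E\|_F^2+\|ET\|_F^2 .$$

Theorem 4 and (13) prove the bound in expectation.

By Markov's inequality, $\|ET\|_F^2\le\varepsilon\|E\|_F^2$ holds with probability at least

$$1-\frac{1+10\eta^2}{1+30\eta^2}\ge\eta^2\ge c^{-2}.$$

This condition can be tested in $O(mck)$ time, and we repeat until it holds. ∎

## 4 The Column-Row-Based Approximation

### 4.1 The Algorithm for Selecting Columns and Rows

1. Run the algorithm of Section 3.1 on $V_k$ with $c=\kappa(k,\varepsilon_1)$, obtaining $T$ and the columns $C$.

2. Independently, run it on $U_k$ with $r=\kappa(k,\varepsilon_2)$, obtaining $T'$ and the rows $R$.

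3. Form $B^*=(AT)(AT)^+A\,(T'^TA)^+(T'^TA)$. Return it if it meets the bound of Theorem 2. Otherwise start again.

The matrix $B^*$ has the form $CUR$ with $\operatorname{rank}(U)\le k$. It is the closest matrix to $A$ of the form $AT\,M\,T'^TA$, where $M\in\mathbb R^{k\times k}$.

### 4.2 Proof of Theorem 2

A product of the two one-sided error factors would add a term $\varepsilon_1\varepsilon_2$, which is as large as the gain in Theorem 1. The following lemma avoids it.

**Lemma 4** *For a random matrix $Y$ let $q(Y)=\mathbb E\|Y\|_F^2+3\|\mathbb EY\|_F^2$. In one trial of the algorithm,*

$$\mathbb E\|A-B^*\|_F^2\le\|E\|_F^2+q(ET)+q(E^TT').$$

*Proof.* Put

$$F=ET\Sigma^{-1},\qquad \bar F=\mathbb EF,\qquad \Phi=\mathbb E[F^TF]+\bar F^T\bar F,\qquad P=(I+\Phi)^{-1}.$$

Define $F'=E^TT'\Sigma^{-1}$ and $\bar F',\Phi',P'$ in the same way. Since $AT=(U_k+F)\Sigma$ and $A^TT'=(V_k+F')\Sigma$, it suffices to bound the error of

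$$B=(U_k+F)\,P\Sigma P'\,(V_k+F')^T .$$

We have $U_k^TF=0$ and $V_k^TF'=0$. By independence,

$$\mathbb E\|B\|_F^2\le\operatorname{tr}(\Sigma P\Sigma P'),\qquad \mathbb E\langle A,B\rangle=\operatorname{tr}(\Sigma P\Sigma P')+\operatorname{tr}\big((\bar FP\Sigma)^TE\,(\bar F'P'\Sigma)\,\Sigma^{-1}\big).$$

Using $\|E\|_2\|\Sigma^{-1}\|_2\le1$, we get

$$\mathbb E\|A-B\|_F^2\le\|E\|_F^2+\operatorname{tr}\Sigma^2-\operatorname{tr}(\Sigma P\Sigma P')+\|\bar FP\Sigma\|_F^2+\|\bar F'P'\Sigma\|_F^2 .$$

Because $\operatorname{tr}(\Sigma(I-P)\Sigma(I-P'))\ge0$,

$$\operatorname{tr}\Sigma^2-\operatorname{tr}(\Sigma P\Sigma P')\le\operatorname{tr}(\Sigma(I-P)\Sigma)+\operatorname{tr}(\Sigma(I-P')\Sigma).$$

Finally, $\bar FP\Sigma=\bar F\Sigma-\bar F(I-P)\Sigma$ and $2\bar F^T\bar F\preceq\Phi$. Therefore

$$\begin{aligned}
\|\bar FP\Sigma\|_F^2+\operatorname{tr}(\Sigma(I-P)\Sigma)&\le2\|\bar F\Sigma\|_F^2+\operatorname{tr}\big(\Sigma[(I-P)^2\Phi+I-P]\Sigma\big)\\
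&\le2\|\bar F\Sigma\|_F^2+\operatorname{tr}(\Sigma\Phi\Sigma)=q(ET).
\end{aligned}$$

The second step uses $x^3/(1+x)^2+x/(1+x)\le x$ for $x\ge0$. The primed terms are bounded in the same way. ∎

Let $\eta_1,\eta_2$ be the values of $\eta$ in steps 1 and 2. Theorem 4 and (13) give

$$q(ET)\le\frac kc(1+22\eta_1^2)\|E\|_F^2\le\varepsilon_1(1-\eta_1^2/2)\|E\|_F^2,$$

and likewise for the rows. The excess $\|A-B^*\|_F^2-\|E\|_F^2$ is nonnegative because $\operatorname{rank}(B^*)\le k$. By Lemma 4 and Markov's inequality, each trial succeeds with probability at least $\min\{\eta_1^2,\eta_2^2\}/2$. The expected number of trials is at most $2\max\{c,r\}^2$, which proves Theorem 2. ∎

## 5 The Lower Bounds

### 5.1 A Frame That Cannot Be Balanced

**Lemma 5** *For $k\ge2$ and $c\ge1$, there are finitely many unit vectors $u\in\mathbb R^k$ with positive rational probabilities $p_u$ such that $\sum_up_uuu^T=I/k$ and the following holds. Every sum $G$ of $c$ of the matrices $uu^T$, repetitions allowed, is either singular or satisfies $\operatorname{tr}G^{-1}\ge k\gamma(c)$.*

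*Proof.* Let $q\in\mathbb R^{k+1}$ be a positive rational probability vector, and let $\Pi=I-\sqrt q\sqrt q^{\,T}$. We identify the range of this projector with $\mathbb R^k$. For $a<b$ put

$$u_{ab}=\frac{\sqrt{q_b}\,e_a-\sqrt{q_a}\,e_b}{\sqrt{q_a+q_b}},\qquad p_{ab}=\frac{q_a+q_b}{k}.$$

Comparing entries shows that $\sum p_{ab}u_{ab}u_{ab}^T=\Pi/k$.

Let $G=\sum_{a<b} n_{ab}u_{ab}u_{ab}^T$ have rank $k$, where the $n_{ab}=n_{ba}$ are nonnegative integers with $\sum_{a<b}n_{ab}=c$. Put $D=G-(c/k)\Pi$. Since $\operatorname{tr}G=c$,

$$\operatorname{tr}G^+=\frac{k^2}{c^2}\big(c+\operatorname{tr}(DG^+D)\big). \tag{14}$$

All $G_{aa}$ are positive, because $G$ and $\Pi$ have the same range. Each $u_{ab}$ has two nonzero entries, so $G\preceq2\operatorname{diag}(G)$. For $y$ in the range of $G$ it follows that

$$y^TG^+y=\max_x\,(2x^Ty-x^TGx)\ge\sum_a\frac{y_a^2}{2G_{aa}}.$$

Applying this to the columns of $D$ gives

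$$\operatorname{tr}(DG^+D)\ge\sum_a\frac{\sum_bD_{ab}^2}{2G_{aa}}. \tag{15}$$

If $4c\ge k(k+1)$, take $q_1=\dots=q_k=k/(4c)$ and $q_{k+1}=1-k^2/(4c)$. For distinct $a,b\le k$ we have $D_{ab}=1/4-n_{ab}/2$, so $|D_{ab}|\ge1/4$. Since $\sum_{a\le k}1/G_{aa}\ge k^2/c$, the right side of (15) is at least $k^2(k-1)/(32c)\ge k^3/(64c)$.

If $4c<k(k+1)$, take $q$ uniform. For $a\ne b$ we have $D_{ab}=c/(k(k+1))-n_{ab}/2$, so $D_{ab}^2\ge n_{ab}/16$. Since $2G_{aa}=\sum_{b\ne a}n_{ab}$, the right side of (15) is at least $(k+1)/16$.

In both cases (14) gives the claim. ∎

### 5.2 Proof of Theorem 3

As in [5, 2, 9], we use $k$ large singular values followed by a long flat tail. Take the frame of Lemma 5 for $c$, and let $V\in\mathbb R^{n\times k}$ have $np_u$ rows equal to $\sqrt{k/n}\,u^T$ for each $u$. Build $V'$ in the same way from the frame for $r$. Here $n\to\infty$ through common multiples of the denominators, with $k,c,r$ fixed.

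Both matrices have orthonormal columns. Choose an orthogonal matrix $O$ with $OV=V'$, and put

$$A=O\big(I+(n-1)VV^T\big).$$

Then $A_k=nV'V^T$, $\|E\|_2=1$, and $\|E\|_F^2=n-k$. The matrix $A^T$ has the same form, with $V$ and $V'$ exchanged.

We may assume that exactly $c$ distinct columns and $r$ distinct rows are chosen. Let $P_C^\perp$ and $P_R^\perp$ project onto the orthogonal complements of their spans. Let $V_J$ consist of the rows of $V$ indexed by the chosen columns. Then

$$C^TC=I+(n^2-1)V_JV_J^T,\qquad V'^TC=nV_J^T,\qquad V_J^TV_J=(k/n)G,$$

with $G$ as in Lemma 5. If $g_1,\dots,g_k$ are the eigenvalues of $V_J^TV_J$, these identities give

$$x_C:=\|P_C^\perp A_k\|_F^2=n^2\sum_i\frac{1-g_i}{1+(n^2-1)g_i}\ge(n-ck)\operatorname{tr}\big((kG+I/n)^{-1}\big).$$

The possible matrices $G$ form a finite set that does not depend on $n$. So Lemma 5 gives $x_C\ge(\gamma(c)-o(1))n$, uniformly in the choice of columns. Likewise, $x_R:=\|A_kP_R^\perp\|_F^2\ge(\gamma(r)-o(1))n$. Since $A_k$ and $E$ have orthogonal row spaces and orthogonal column spaces,

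$$\|P_C^\perp A\|_F^2\ge x_C+n-k-c,\qquad \|AP_R^\perp\|_F^2\ge x_R+n-k-r. \tag{16}$$

The first inequality proves the column bound.

Both quantities in (16) are also lower bounds on $\|A-CUR\|_F^2$. So the column-row bound is immediate if $x_C$ or $x_R$ exceeds $(\gamma(c)+\gamma(r))n$. Otherwise

$$\|P_C^\perp AP_R^\perp\|_F\le\|E\|_F+\frac{\sqrt{x_Cx_R}}{n}\le\sqrt n+O(1),$$

and consequently

$$\|A-CUR\|_F^2\ge\|P_C^\perp A\|_F^2+\|AP_R^\perp\|_F^2-\|P_C^\perp AP_R^\perp\|_F^2\ge\big(1+\gamma(c)+\gamma(r)-o(1)\big)n .$$

Taking $n$ large completes the proof. ∎

### 5.3 Proof of Corollary 1

The upper bound combines Theorem 1 with [9]. For the lower bound, suppose that $c$ columns always suffice. Theorem 3 gives $\gamma(c)\le\varepsilon$, that is,

$$c\ge\frac k\varepsilon+\frac{k}{64\,\varepsilon c}\min\left\{k,\frac{k^3}{c}\right\}.$$

If $c\le2k/\varepsilon$, the last term is at least $\min\{k,\varepsilon k^2\}/256$. If $c>2k/\varepsilon$, the claimed bound holds trivially. In particular $c>k/\varepsilon$.

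Under the additional hypotheses, $\kappa(k,\varepsilon)=k/\varepsilon+1$, so the two bounds meet. For $CUR$, sufficiency is Theorem 2 with $\varepsilon_1=\varepsilon_2=\varepsilon$. Necessity follows from Theorem 3 with $r=c$, which again forces $\gamma(c)\le\varepsilon$. ∎

## 6 Concluding Remarks

The additive term in the optimal number of columns changes behavior near $\varepsilon=1/k$. At that point the sample size reaches the order of the number of entries in a $k\times k$ Gram matrix, and the sample can be balanced. The following questions remain open.

- Can the logarithms be removed, giving $c^*(k,\varepsilon)=\lceil k/\varepsilon+\Theta(\min\{k,\varepsilon k^2\})\rceil$ for all $k\ge2$?
- Can the same counts be attained deterministically in time close to $SVD(A)$?
- What is the exact worst-case factor for small oversampling, for example $k=2$ and $c=3$?

## A Review of Matrix Martingales

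Lemma 1 uses the following two-sided form of the matrix Freedman inequality [13].

**Theorem 5** *Let $Y_1,\dots,Y_t$ be a martingale difference sequence of symmetric $d\times d$ matrices. Suppose that, almost surely, $\|Y_s\|_2\le b$ for all $s$ and $\|\sum_s\mathbb E_{s-1}Y_s^2\|_2\le v$. Then for every $a>0$,*

$$\Pr\Big[\Big\|\sum_sY_s\Big\|_2\ge a\Big]\le2d\exp\left(-\frac{a^2/2}{v+ab/3}\right).$$
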